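# The Cost of Escaping Saddle Points in Constrained Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many stochastic gradients and Hessians are needed to find an $(\epsilon,\gamma)$-second-order stationary point of a smooth nonconvex function over a compact convex set. The dimension-free total is $\Theta(\epsilon^{-3}+\gamma^{-6})$. The lower bound holds for all randomized algorithms on the probability simplex. Since the corresponding term without constraints is $\gamma^{-5}$, constraints make saddle points strictly more expensive to escape. For $\epsilon\ge\gamma^2$ we also find the full trade-off between the two kinds of queries. At least $\Omega(\gamma^{-5})$ Hessians are necessary. With $N_H$ Hessians, the optimal number of gradients is $\Theta(\gamma^{-12}/N_H)$ until $N_H$ reaches order $\gamma^{-6}$, where it drops to $\Theta(\gamma^{-4})$. In particular, the counts $(\gamma^{-7},\gamma^{-5})$ of Mokhtari, Ozdaglar and Jadbabaie are Pareto optimal under bounded variance, although their sum is not optimal.

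## 1 Introduction

Consider the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in\mathcal C,\tag{1}$$
where $\mathcal C\subset\mathbb R^d$ is compact and convex, and $f$ is smooth, nonconvex, and accessible through noisy gradients and Hessians. Because a first-order stationary point may be a saddle, one looks for an $(\epsilon,\gamma)$-second-order stationary point (SOSP).

Mokhtari, Ozdaglar and Jadbabaie [1] gave a method for this task that calls a $\rho$-approximate solver for quadratic programs over $\mathcal C$. For constant $\rho$, their bounds are $O(\epsilon^{-4}+\epsilon^{-2}\gamma^{-4}+\gamma^{-7})$ stochastic gradients and $O(\epsilon^{-2}\gamma^{-3}+\gamma^{-5})$ stochastic Hessians. When $\epsilon\ge\gamma$, these become $O(\gamma^{-7})$ and $O(\gamma^{-5})$. Without constraints, $O(\gamma^{-5})$ queries in total suffice in that regime.

The gap has a simple source. A step of length $\gamma$ along negative curvature gains about $\gamma^3$. Without constraints, a random sign cancels the linear term of this step in expectation. With constraints, only one sign may be feasible, so the method of [1] estimates the gradient to accuracy $\gamma^2$, however large $\epsilon$ is. We show that no method avoids this cost.

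**Contributions.** We construct functions on the simplex for which meeting the second-order condition alone, with tolerance $\gamma$, is as hard as finding a $\gamma^2$-first-order stationary point. This gives a lower bound of $\Omega(\epsilon^{-3}+\gamma^{-6})$ queries, even if samples can be reused. A parameter in the construction controls how informative Hessians are relative to gradients, and varying it gives a lower bound on the trade-off between them. A variance-reduced version of the method of [1] matches these bounds, with no logarithmic gap.

### 1.1 Related work

**Unconstrained case.** The closest results are those of Arjevani et al. [2]. They prove an upper bound of $\tilde O(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-5})$ (see also [3]), and a lower bound of $\Omega(\epsilon^{-3}+\gamma^{-5})$ for zero-respecting algorithms. Chen et al. [4] review recent work that closes this gap at $\tilde\Theta(\epsilon^{-3}+\gamma^{-5})$. They also obtain $\tilde\Theta(\epsilon^{-3}+\gamma^{-3})$ when samples are reusable and uniformly smooth. Trade-offs between exact gradients and Hessians are studied in [5, 6].

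We use two ideas from this literature: chains whose coordinates must be discovered in order [7], and Bernoulli noise that hides the next coordinate [8, 2]. The usual chains do not fit in a bounded set, since $\gamma^{-3}$ orthogonal links of length $\gamma$ span a distance $\gamma^{-1/2}$. We replace them by a multiscale chain, in the spirit of Whitney's function that is nonconstant on a connected set of critical points [9].

**Constrained case.** Nouiehed, Lee and Razaviyayn [10] analyze a deterministic second-order Frank–Wolfe method, and show that checking approximate second-order stationarity is NP-hard. The computational complexity of finding such points is studied further in [11]. Hamaguchi, Marumo and Takeda [12] prove lower bounds for first-order stationarity with exact oracles.

For stochastic first-order stationarity, variance-reduced Frank–Wolfe methods use $O(\epsilon^{-3})$ samples [13]. Our upper bound combines the two kinds of steps in [1] with the Hessian-based gradient estimator of [13, 2], so the main novelty here is in the lower bounds. We know of no earlier result separating the stochastic query complexity of constrained SOSPs from that of unconstrained ones.

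## 2 Preliminaries and Definitions

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Sigma_d=\{x\ge0:\sum_jx_j=1\}$ for the simplex. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Definition 1** ([1]). A point $x\in\mathcal C$ is an $(\epsilon,\gamma)$-SOSP of (1) if
$$\nabla f(x)^\top(y-x)\ge-\epsilon\quad\text{for all }y\in\mathcal C,\tag{2}$$
$$(y-x)^\top\nabla^2f(x)(y-x)\ge-\gamma\quad\text{for all }y\in\mathcal C\text{ with }\nabla f(x)^\top(y-x)=0.\tag{3}$$

Our proofs also cover the variant in [10], which restricts to $\|y-x\|\le1$ and replaces "$=0$" in (3) by "$\le0$".

**Assumption 1.** The diameter of $\mathcal C$ is at most $2$. On $\mathcal C$, we have $\|\nabla^2f\|\le1$, the Hessian is $1$-Lipschitz, and $\max f-\min f\le1$.

**Assumption 2.** A gradient query at $x\in\mathcal C$ returns an unbiased estimate $\hat g(x)$ of $\nabla f(x)$. A Hessian query returns an unbiased symmetric estimate $\hat H(x)$ of $\nabla^2f(x)$. Each query uses fresh randomness, and
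$$\mathbb E\|\hat g(x)-\nabla f(x)\|^2\le1,\qquad\mathbb E\|\hat H(x)-\nabla^2f(x)\|_F^2\le1.$$

By rescaling, other fixed positive constants in these assumptions affect only constant factors. The Frobenius norm ensures that averaging $B$ Hessians divides the variance by $B$, as the analysis in [1] requires. Our lower bounds hold a fortiori for the operator norm.

Assumption 2 is all that the analysis in [1] uses about the noise. We also consider a model that gives algorithms more power. In the *sampled-loss model*, $f=\mathbb EF(\cdot,\theta)$, and the derivatives of $F$ are unbiased and obey the variance bounds above. A query names a point $x\in\mathcal C$ and either a new or a previously used sample $\theta$. It returns the value, gradient and Hessian of $F(\cdot,\theta)$ at $x$.

Algorithms know $\mathcal C$, may be adaptive and randomized, and have unlimited computation. An algorithm *succeeds* if, on every admissible instance, it returns an $(\epsilon,\gamma)$-SOSP with probability at least $2/3$.

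## 3 Main Result

Put $\mu=\min\{\epsilon,\gamma^2\}$.

**Theorem 1.** There is $c>0$ such that the following holds whenever $\mu\le c$. Suppose that an algorithm succeeds on $\mathcal C=\Sigma_d$ with at most $N_g$ gradient queries and $N_H$ Hessian queries, where $d$ exceeds a fixed polynomial in the number of queries and $1/\mu$. Then:

- **(a)** $rN_g+N_H/r\ge c\mu^{-3}$ for every $r\in[\sqrt\mu,1]$;
- **(b)** $N_H\ge c\gamma^{-5}$, provided $\gamma^2\le c$;
- **(c)** $N_g\ge c\mu^{-2}$.

Under the same conditions on $\mu$ and $d$:

- **(d)** an algorithm that succeeds on $\Sigma_d$ in the sampled-loss model needs at least $c\mu^{-3}$ queries.

Algorithm 1 attains these bounds. Call $u\in\mathcal C$ a *$\rho$-approximate minimizer* of a quadratic $q$ with $\min_{\mathcal C}q\le0$ if $q(u)\le\rho\min_{\mathcal C}q$. For independent $\zeta_j$ uniform on $[0,1]$, define
$$D(x,y,B)=\frac1B\sum_{j=1}^B\hat H\big(x+\zeta_j(y-x)\big)(y-x).$$
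This is an unbiased estimate of $\nabla f(y)-\nabla f(x)$.

> **Algorithm 1.** Input: $x_1\in\mathcal C$, $\sigma\in(0,1/2]$, $r\in[\sigma,1]$.
>
> Set $I=\lceil\sigma^{-4}\rceil$ and $S=0$. Let $g_1$ be the average of $I$ gradient queries at $x_1$. For $t=1,\dots,I$:
>
> 1. With probability $1-\sigma$, take a *first-order step*: set $\eta=\sigma^2$ and let $u$ minimize $g_t^\top u$ over $\mathcal C$.
> 2. Otherwise take a *second-order step*: set $\eta=\sigma$, let $H_t$ be the average of $\lceil\sigma^{-2}\rceil$ Hessian queries at $x_t$, and let $u$ be a $\rho$-approximate minimizer of $q_t(u)=\sigma g_t^\top(u-x_t)+\frac{\sigma^2}{2}(u-x_t)^\top H_t(u-x_t)$.
> 3. Set $x_{t+1}=x_t+\eta(u-x_t)$ and add $\eta$ to $S$.
> 4. If $S\le r$, set $g_{t+1}=g_t+D(x_t,x_{t+1},\lceil\eta r\sigma^{-4}\rceil)$. Otherwise set $S=0$ and *refresh*: let $g_{t+1}$ be the average of $I$ gradient queries at $x_{t+1}$.
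>
> Return one of $x_1,\dots,x_I$, chosen uniformly at random.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $\rho\in(0,1]$, and suppose $\mu_\rho:=\min\{\epsilon,\rho^2\gamma^2\}\le1$. Run Algorithm 1 with $\sigma=c\sqrt{\mu_\rho}$ and $r\in[\sqrt{\mu_\rho},1]$, aborting if it would take more than $10\sigma I$ second-order steps. It succeeds with
$$N_g=O(\mu_\rho^{-3}/r),\qquad N_H=O(r\mu_\rho^{-3}).$$
If $r=1$ and each refresh is replaced by $g_{t+1}=g_1+D(x_1,x_{t+1},I)$, it succeeds with $N_g=O(\mu_\rho^{-2})$ and $N_H=O(\mu_\rho^{-3})$.

**Corollary 1.** For small $\mu$, the number of queries needed to succeed on all sets in all dimensions is $\Theta(\epsilon^{-3}+\gamma^{-6})$, in both oracle models. If $\epsilon\ge\gamma^2$, the least sufficient number of gradients under Assumption 2 is as follows.

| Hessian budget | Optimal gradient budget |
|---|---|
| $N_H\le c\gamma^{-5}$ | no dimension-free budget suffices |
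| $C\gamma^{-5}\le N_H\le c\gamma^{-6}$ | $\Theta(\gamma^{-12}/N_H)$ |
| $N_H\ge C\gamma^{-6}$ | $\Theta(\gamma^{-4})$ |

Thus, for $\epsilon\ge\gamma$ and constant $\rho$, the Hessian count of [1] cannot be improved under Assumption 2. Its gradient count can be improved only by spending more Hessians.

**Remark 1.** The separation from the unconstrained problem holds under identical smoothness and noise assumptions. Let $\mathcal C=\mathbb R^d$, $\epsilon\ge\gamma$ and $\sigma=c\gamma$. In each of $\lceil\sigma^{-3}\rceil$ iterations, form averages $g$ and $H$ of $\lceil\sigma^{-2}\rceil$ queries each. With probability $\sigma$, move by $-\sigma g/\|g\|$. Otherwise move by $\pm\sigma u$ with a random sign, where $u$ minimizes $u^\top Hu$ on the unit ball. By Taylor's theorem, the expected decrease is at least
$$\sigma^2\|\nabla f\|+\tfrac14\sigma^2\big(-\lambda_{\min}(\nabla^2f)\big)_+-C\sigma^3.$$
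So a random iterate has $\|\nabla f\|\le\gamma$ and $\lambda_{\min}(\nabla^2f)\ge-\gamma$ with probability at least $2/3$. This uses $O(\gamma^{-5})$ queries.

**Remark 2.** Theorem 1 holds even with a free exact solver for quadratic programs. It uses the many facets of the simplex, so it does not rule out better rates on special sets such as a ball. We do not claim that the dependence on $\rho$ in Theorem 2 is optimal.

The proof of Theorem 1 has three parts. Section 4 builds a long chain in the simplex that has a direction of improvement until its last link is reached. Section 5 turns any such direction into a violation of (3). Section 6 hides the links in noise. All proofs are in the Appendix.

## 4 First-Order Obstruction: A Long Chain in the Simplex

Fix a nondecreasing $C^\infty$ function $\phi$ with $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[1,\infty)$. Let $K$ be a sufficiently large absolute constant. In Propositions 1–3 and their proofs, the constants $C$ and $C_0$ do not depend on $K$. The construction has parameters $\kappa>0$ and $r$, with
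$$\delta=\kappa^2,\qquad s=K\kappa,\qquad Ks\le r\le1/30.\tag{4}$$

Define widths $r_j=(2^jrs^2)^{1/3}$ for $j\ge0$, so that $2s\le r_0\le r$. Let $m$ be the largest integer with $r_m\le1/200$, and put $T=2^m$. For large $K$ we have $m\ge1$, and
$$T=\Theta\big(1/(rs^2)\big).\tag{5}$$
Set $w_0=10r$ and $w_j=2w_{j-1}+4r_j$. For $j\ge1$ and $\alpha\in\{0,1\}$, define
$$\psi_j(b)=\int_{-\infty}^b\phi(u/s-1)\,\phi(4-u/r_j)\,du,\qquad\chi_\alpha(t)=-\int_t^\infty u^\alpha\,\phi(u+2)\,\phi(3-u)\,du.$$
We will use the following properties.

- The function $\psi_j$ is nondecreasing with values in $[0,4r_j]$. It vanishes for $b\le s$ and is convex for $b\le2s$. Its slope is $1$ on $[2s,3r_j]$ and $0$ for $b\ge4r_j$.
- The function $\chi_\alpha$ and its derivatives are bounded. It vanishes for $t\ge3$, is nondecreasing for $t\ge0$, and has $\chi_\alpha'(t)=t^\alpha$ on $[-1,2]$. Moreover, $\chi_0$ is nondecreasing on $\mathbb R$ with values in $[-5,0]$.

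Take a complete binary tree with leaves $1,\dots,T$, numbered from left to right. Leaf $\ell$ carries a variable $a_\ell$. The lowest common ancestor of leaves $\ell$ and $\ell+1$ carries a variable $b_\ell$. We order the variables as
$$a_1,b_1,a_2,\dots,b_{T-1},a_T$$
and identify them with distinct coordinates of $x\in\mathbb R^d$.

Assign to leaf $\ell$ the function $2r\big(5+\chi_0(a_\ell/r)\big)$. To a node $v$ of height $j\ge1$ with variable $b$, assign
$$Q_v=\psi_j(b)+w_{j-1}\phi(b/r_j-1)+\big(1-\phi(b/r_j-1)\big)Q_{\rm left}+\phi(b/r_j-2)\,Q_{\rm right},\tag{6}$$
where $Q_{\rm left}$ and $Q_{\rm right}$ are the functions of its children. As $b$ grows, the left subtree is first replaced by a constant, which frees the mass held by its variables. Only then is the right subtree switched on. Hence a single root-to-leaf path needs mass at any time.

Let $Q$ be the function at the root, and define
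$$P_\alpha=Q+U_\alpha,\qquad U_\alpha=s\sum_{\ell<T}\phi(a_\ell/r-1)\,\chi_\alpha(b_\ell/s).\tag{7}$$
The term $U_\alpha$ points from $a_\ell$ to the next variable $b_\ell$. It does so through a slope if $\alpha=0$ and through curvature if $\alpha=1$.

The next definition isolates what we need from this function. In it, $C_0$ is an absolute constant fixed by the proof of Proposition 1.

**Definition 2.** Let $P$ be a smooth function of the tree variables. A point $x\in\Sigma_d$ is *exposed* for $P$ if there are a set $A$ of tree variables and an index $i\in A$ such that, at $x$:

- **(E1)** $\sum_{j\in A}x_j\le1/2$.
- **(E2)** For all $j\notin A$ and all $l$, we have $-1/16\le\partial_jP\le0$ and $|\partial_{jl}P|\le C_0/(Ks)$.
- **(E3)** With $G=\partial_iP$, either $G\ge1$ and $|\partial_{ii}P|\le C_0\sqrt G/s$ (the *steep* case), or $G\ge0$ and $\partial_{ii}P\ge1/s$ (the *curved* case).

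A superscript $[t]$ on a function means that all tree variables after $a_t$ are set to zero.

**Proposition 1.** For $\alpha\in\{0,1\}$:

1. On $\Sigma_d$, each of $|P_\alpha|$, $\|\nabla^2P_\alpha\|$ and $\|\nabla^3P_\alpha\|$ is at most $C/s^2$.
2. Every $x\in\Sigma_d$ with $b_{T-1}<2s$ is exposed for $P_\alpha$. If $\alpha=0$, the steep case holds.
3. Let $t<T$. On the open set where all variables after $a_t$ lie in $(-s,s)$,
$$P_\alpha=P_\alpha^{[t]}+\phi(a_t/r-1)\,b_t\Big(\frac{b_t}{2s}\Big)^\alpha.$$

## 5 Second-Order Obstruction: From Slope to Negative Curvature

Reserve the first $n=\lceil2/\kappa\rceil$ coordinates, and place the tree variables among the others. Define
$$h(x)=-\frac1{12}\sum_{j=1}^n(\kappa-x_j)_+^3,\qquad f=h-\delta P.\tag{8}$$

At every point of the simplex, some reserved coordinate is at most $\kappa/2$. Moving mass into it gives curvature of order $-\kappa$, at an uphill slope of at most $\delta$. A descent direction of $-\delta P$ can cancel this slope. The combined direction is then orthogonal to the gradient and still has negative curvature.

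**Proposition 2.** Let $P$ be a smooth function of the tree variables that obeys the bounds in Proposition 1(1). Then $f$ satisfies Assumption 1 on $\Sigma_d$. At every exposed point $x$, there is a vector $v$ with $\|v\|\le1$ such that
$$x+v\in\Sigma_d,\qquad\nabla f(x)^\top v=0,\qquad v^\top\nabla^2f(x)v\le-\frac{\kappa}{32K}.$$
In the steep case there is also $v'$ with $\|v'\|\le1$, $x+v'\in\Sigma_d$ and $\nabla f(x)^\top v'\le-\delta/2$.

## 6 Stochastic Oracles: Hiding the Chain

Place the tree variables on uniformly random distinct coordinates in $\{n+1,\dots,d\}$, and fix a threshold $\tau\in(0,s]$. For $x\in\Sigma_d$, let $t(x)$ be the least $t\in\{1,\dots,T\}$ such that all variables after $a_t$ are below $\tau$.

We use three choices of $P$ in (8). For each of them,
$$f=f^{[t]}+R_t\quad\text{near }x,\text{ where }t=t(x).\tag{9}$$
Here $R_T=0$, and $R_t$ for $t<T$ is given in the table. For instances I and II, identity (9) is Proposition 1(3). For instance III it is immediate.

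| Instance | $P$ | $R_t$ | $p_g$ | $p_H$ |
|---|---|---|---|---|
| I | $P_0$ | $-\delta\,\phi(a_t/r-1)\,b_t$ | $C\delta^2$ | $C\delta^2/r^2$ |
| II | $P_1$ | $-\delta\,\phi(a_t/r-1)\,b_t^2/(2s)$ | $C\tau^2$ | $C\delta^2/s^2$ |
| III | $b_1$, with $T=2$ | $-\delta b_1$ | $\delta^2$ | $0$ |

By (4), the probabilities $p_g$ and $p_H$ are below $1$ when $K$ is large. With $t=t(x)$, the oracles return
$$\hat g(x)=\nabla f^{[t]}(x)+\frac{\beta}{p_g}\nabla R_t(x),\qquad\hat H(x)=\nabla^2f^{[t]}(x)+\frac{\beta}{p_H}\nabla^2R_t(x).\tag{10}$$
Here $\beta$ is a fresh Bernoulli variable with mean $p_g$ or $p_H$, respectively. In instance III we have $\nabla^2R_t=0$, and the last term is omitted.

For the sampled-loss model, take instance I with $r=1/30$ and define
$$F(x,\theta)=f(x)+\sum_{\ell<T}\Big(\frac{\theta_\ell}{p}-1\Big)R_\ell(x).\tag{11}$$
The $\theta_\ell$ are independent Bernoulli variables with mean $p=C\delta^2$, and $R_\ell$ is defined everywhere by its formula in the table.

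**Proposition 3.** The oracles (10) and (11) are unbiased and obey the variance bounds of Assumption 2. Consider an algorithm that makes at most $N$ queries in total, and let
$$d\ge n+2T+8T(N+1)/\tau.$$
Suppose that $p_gN_g+p_HN_H\le(T-1)/4$ in the case of (10), or that $pN\le(T-1)/4$ in the case of (11). Then the output has $b_{T-1}<\tau$ with probability at least $1/2$.

## 7 Appendix

### 7.1 Proof of Proposition 1

**Range and monotonicity.** Since $r_i\le2^{i/3}r$,
$$2^{-j}w_j=10r+4\sum_{i=1}^j2^{-i}r_i\le17r,\qquad\text{so}\qquad w_j\le17r_j^3/s^2.\tag{12}$$
Induction in (6) shows that $0\le Q_v\le w_j$ at height $j$. Consequently
$$\partial_bQ_v=\psi_j'(b)+\frac{\phi'(b/r_j-1)}{r_j}(w_{j-1}-Q_{\rm left})+\frac{\phi'(b/r_j-2)}{r_j}Q_{\rm right}\ge\psi_j'(b),\tag{13}$$
and this derivative vanishes for $b\ge4r_j$. The coefficients of both children in (6) are nonnegative. Hence every first partial derivative of $Q$ is nonnegative on all of $\mathbb R^d$.

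**The live path.** Fix $x$. Starting at the root, go left from a node of height $j$ if its variable is at most $2r_j$, and go right otherwise. Call the resulting path *live*, and let $y_j$ be its variable at height $j$.

At each live node, the coefficient of the child not taken vanishes at $x$ together with all its derivatives. So the derivatives of $Q$ at $x$ agree with those of
$$\sum_{i=0}^mc_i(y_i)\prod_{j>i}\omega_j(y_j).\tag{14}$$
Here $c_0$ is the leaf function, $c_i(y)=\psi_i(y)+w_{i-1}\phi(y/r_i-1)$ for $i\ge1$, and $\omega_j$ is the coefficient of the child taken.

**Part 1.** We have $0\le\omega_j\le1$. For $0\le q\le3$,
$$|\omega_j^{(q)}|\le Cr_j^{-q},\qquad|c_i^{(q)}|\le Cr_i^{3-q}/s^2.$$
For $i=0$, the second bound follows from $|c_0^{(q)}|\le Cr^{1-q}$, $r=r_0^3/s^2$ and $r\ge r_0$. For $i\ge1$, it follows from (12), $s\le r_i$, $\psi_i\le4r_i$, and $|\psi_i^{(q)}|\le Cs^{1-q}$ for $q\ge1$.

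Let $q\in\{2,3\}$, and differentiate (14) in $y_{j_1},\dots,y_{j_q}$, where $j_1\le\dots\le j_q$. Only terms with $i\le j_1$ contribute. Since $\sum_{i\le j_1}r_i^3\le2r_{j_1}^3$ and $r_{j_1}\le1$, the result is bounded in absolute value by
$$\frac{C}{s^2}\,\frac{r_{j_1}^3}{r_{j_1}\cdots r_{j_q}}\le\frac{C}{s^2}\prod_{l=2}^q2^{-(j_l-j_1)/3}.$$
Let $u$ be a vector, and let $u_j$ denote its component along $y_j$. For fixed gaps $j_l-j_1$, Hölder's inequality gives $\sum_{j_1}|u_{j_1}\cdots u_{j_q}|\le\|u\|_q^q\le\|u\|^q$. Summing the geometric series over the gaps yields $|\nabla^qQ[u,\dots,u]|\le C\|u\|^q/s^2$. By polarization, $\|\nabla^qQ\|\le C/s^2$. Also $0\le Q\le w_m\le C/s^2$.

The summands of $U_\alpha$ depend on disjoint pairs of variables, so $\|\nabla^qU_\alpha\|\le Cs^{1-q}$ for $q\in\{2,3\}$. On $\Sigma_d$ at most $1/r$ summands are nonzero, so $|U_\alpha|\le Cs/r$. This proves part 1.

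**Part 2.** Let $A$ consist of the variables $j$ with $\partial_jQ(x)>0$, together with those $b_\ell$ for which $a_\ell>r$ and $b_\ell<3s$.

Variables of the first kind are live. They are below $3r$ at height $0$ and below $4r_j$ at height $j\ge1$. Their total mass is therefore at most $3r+20r_m\le1/5$. There are at most $1/r$ variables of the second kind, with total mass at most $3s/r\le3/K$. This gives (E1).

If $j\notin A$, the nonnegative function $\partial_jQ$ attains its minimum over $\mathbb R^d$ at $x$. Hence $\partial_{jl}Q(x)=0$ for every $l$, and only $U_\alpha$ contributes to (E2). For every $a_\ell$,
$$-C/K\le\partial_{a_\ell}U_\alpha\le0,\qquad|\partial_{a_\ell}\partial_lU_\alpha|\le C/r\le C/(Ks).\tag{15}$$
For $b_\ell\notin A$, either $a_\ell\le r$ or $b_\ell\ge3s$, so $\partial_{b_\ell}U_\alpha$ and its gradient vanish. Coordinates outside the tree do not enter $P_\alpha$. This gives (E2).

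For (E3), note that $\partial_iQ$ is nonnegative and has second derivative bounded by $C/s^2$ along coordinate $i$. Taylor's theorem gives
$$0\le\partial_iQ+t\,\partial_{ii}Q+Ct^2/s^2\quad\text{for all }t\in\mathbb R.$$
Taking the discriminant gives Glaeser's inequality [14]:
$$|\partial_{ii}Q|\le C\sqrt{\partial_iQ}/s.$$
Also $|\partial_{ii}U_\alpha|\le C/s$. The steep case therefore holds for any $i\in A$ with $G\ge1$ and $\partial_iQ\le2G$.

Call a live node of height $j\ge1$ *moving* if $y_j\in[2s,3r_j]$. Every other live internal node has $\omega_j(y_j)=1$. We distinguish three cases.

*Case 1: some node is moving.* Let $i$ be the variable of the highest moving node. By (13), $\partial_iQ\ge1$, so $i\in A$. Since $\partial_iU_\alpha\ge0$, we have $G\ge\partial_iQ\ge1$. This is the steep case.

*Case 2: no node is moving, and the live leaf $\ell$ has $a_\ell\le2r$.* Take $i=a_\ell$. Then $\partial_iQ=2$, so $i\in A$, and $G\ge1$ by (15). This is again the steep case.

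*Case 3: no node is moving, and $a_\ell>2r$.* Since $b_{T-1}<2s$, the live path does not end at leaf $T$, so $\ell<T$. The path turns left at the node carrying $b_\ell$. That node is not moving, so $b_\ell<2s$. Take $i=b_\ell$, which belongs to $A$. Then
$$\partial_iQ\ge0,\qquad\partial_{ii}Q=\psi_j''(b_\ell)\ge0,\qquad\partial_iU_\alpha=(b_\ell/s)^\alpha,\qquad\partial_{ii}U_\alpha=\alpha/s,$$
where $j$ is the height of that node. For $\alpha=0$ we get $G=1+\partial_iQ$, which is the steep case. For $\alpha=1$ we get the curved case.

**Part 3.** On the stated set, each node carrying a variable $b_\ell$ with $\ell\ge t$ has $Q_v=Q_{\rm left}$. So $Q$ does not depend on these variables. Nor does it depend on $a_\ell$ for $\ell>t$, because leaf $\ell$ lies in the right subtree of the node carrying $b_{\ell-1}$.

In $U_\alpha$, the summands with $\ell>t$ vanish, and those with $\ell<t$ involve only earlier variables. For $\ell=t$, use
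$$s\big(\chi_\alpha(b_t/s)-\chi_\alpha(0)\big)=b_t\big(b_t/(2s)\big)^\alpha.\qquad\blacksquare$$

### 7.2 Proof of Proposition 2

The Hessian of $h$ is diagonal, with entries $-\frac12(\kappa-x_j)_+$ for $j\le n$. It is $\frac12$-Lipschitz. On $\Sigma_d$ it has norm at most $\kappa/2$, and $|h|\le\kappa^2$. The corresponding quantities for $\delta P$ are at most $C\delta/s^2=C/K^2$. Hence Assumption 1 holds.

Let $x$ be exposed, with $A$, $i$ and $G$ as in Definition 2. Obtain $z\in\Sigma_d$ from $x$ by setting the coordinates in $A$ to zero and normalizing. By (E1), $z\le2x$ coordinatewise.

Let $x_k$ be the smallest reserved coordinate. Then $x_k\le\kappa/2$, so
$$z_k\le\kappa\le\tfrac14,\qquad\delta/16\le\partial_kf\le\delta/4,\qquad\partial_{kk}h\le-\kappa/4.$$
For every $j\notin A$ we have $0\le\partial_jf\le\partial_kf$. For $j\le n$ this follows from the choice of $k$, and for $j>n$ it follows from (E2). Thus $0\le\nabla f^\top z\le\partial_kf$.

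For $\lambda\in[0,1]$, define
$$v(\lambda)=\tfrac12\big(\lambda e_i+(1-\lambda)e_k-z\big).$$
Then $x+v(\lambda)\in\Sigma_d$, $\|v(\lambda)\|_1\le1$, and
$$2\nabla f^\top v(\lambda)=-\lambda\delta G+(1-\lambda)\partial_kf-\nabla f^\top z.\tag{16}$$
The right side is nonnegative at $\lambda=0$, and at most $-\delta G\le0$ at $\lambda=1$. In the steep case, $v'=v(1)$ proves the last assertion.

Choose $\lambda$ at which (16) vanishes, and let $v=v(\lambda)$. Then $\lambda\delta G\le\partial_kf$, so $\lambda G\le1/4$. The only index in $A$ at which $v$ can be nonzero is $i$. Using (E2), the form of $\nabla^2h$, and $\delta/s=\kappa/K$, we obtain
$$v^\top\nabla^2f\,v\le-\frac\kappa4v_k^2-\delta\,(\partial_{ii}P)\,v_i^2+\frac{C_0\kappa}{K^2},\tag{17}$$
where $v_i=\lambda/2$ and $v_k=(1-\lambda-z_k)/2$.

In the steep case, $\lambda\le1/(4G)\le1/4$. So $v_k\ge1/4$ and $\sqrt G\,v_i^2\le1$, and (17) is at most $-\kappa/64+2C_0\kappa/K$.

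In the curved case, $v_i+v_k\ge3/8$. So $v_i^2+v_k^2\ge1/16$, and (17) is at most $-\kappa/(16K)+C_0\kappa/K^2$.

For large $K$, both bounds are at most $-\kappa/(32K)$. $\blacksquare$

### 7.3 Proof of Proposition 3

**Moments.** Unbiasedness follows from (9)–(11). For $t=t(x)<T$ we have $0\le b_t<\tau\le s\le r$. Direct differentiation gives:

- in instance I, $\|\nabla R_t\|\le C\delta$ and $\|\nabla^2R_t\|_F\le C\delta/r$;
- in instance II, $\|\nabla R_t\|\le C\delta\tau/s\le C\tau$ and $\|\nabla^2R_t\|_F\le C\delta/s$;
- in instance III, $\|\nabla R_t\|=\delta$, and the Hessian oracle is exact.

The variances in (10) are at most $\|\nabla R_t\|^2/p_g$ and $\|\nabla^2R_t\|_F^2/p_H$. They are at most $1$ when the constants in the table are large enough.

In (11), only indices with $a_\ell>1/30$ contribute, and there are at most $30$ of them. For each, the gradient and Hessian of $R_\ell$ have norm at most $C\delta$ on $\Sigma_d$. So $p=C\delta^2$ suffices.

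**Simulating (10).** We may assume that the algorithm respects its budgets whatever answers it receives. We run it against a simulator that keeps a counter $t$, initially $1$. The positions of the variables up to $a_t$ are called *revealed*. On a query $x$, the simulator does the following.

1. It computes $t'\le t$ by the rule defining $t(x)$, treating all unrevealed variables as zero.
2. It draws the coin $\beta$. If $\beta=1$ and $t<T$, it reveals $b_t$ and $a_{t+1}$ and increases the counter.
3. It answers by (10), with $t'$ in place of $t(x)$.

The function $f^{[t']}$ involves only revealed positions. The function $R_{t'}$ is used only when $\beta=1$, and by then its positions have been revealed. So the simulated history is determined by the algorithm's seed, the coins and the revealed positions. Given these, each unrevealed position is uniform on a set of at least $d-n-2T$ coordinates.

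A point of $\Sigma_d$ has at most $1/\tau$ coordinates of size at least $\tau$. Let $\mathcal B$ be the event that some query, or the output, has a variable of size at least $\tau$ that is unrevealed at that time. A union bound gives
$$\Pr(\mathcal B)\le\frac{2T(N+1)}{\tau(d-n-2T)}\le\frac14.$$
Outside $\mathcal B$, we have $t'=t(x)$ at every query. The simulated run then coincides with the true run that uses the same randomness.

The expected number of counter increases is at most $p_gN_g+p_HN_H\le(T-1)/4$. By Markov's inequality, the counter reaches $T$ with probability at most $1/4$. If it does not reach $T$ and $\mathcal B$ does not occur, then $b_{T-1}$ is still unrevealed at the end and is below $\tau$ at the output. This happens with probability at least $1/2$.

**Simulating (11).** Near a query $x$, with $t'=t(x)$, identity (9) gives
$$F(\cdot,\theta)=f^{[t']}+\sum_{\ell<t'}\Big(\frac{\theta_\ell}p-1\Big)R_\ell+\frac{\theta_{t'}}pR_{t'},$$
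where the last term is absent if $t'=T$. Use the same simulator, answering by this formula. While the counter is $t<T$, use the component $\theta_t$ of the queried sample as the coin. The answers again involve only revealed positions.

No query inspects a component of $\theta$ whose index exceeds the counter at the start of that query. Suppose that the current coin $\theta_t$ was inspected before. Then it was zero, since otherwise the counter would have passed $t$. If it was not inspected before, it is a fresh Bernoulli variable. So each query increases the counter with conditional probability at most $p$, and the preceding argument applies. $\blacksquare$

### 7.4 Proof of Theorem 1

From now on $K$ is fixed, and constants may depend on it. In each part below, Propositions 1 and 2 show that no point with $b_{T-1}<\tau$ is an SOSP. A successful algorithm succeeds with probability at least $2/3$ for every placement of the variables, and hence also for a random placement. Proposition 3 therefore forces
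$$p_gN_g+p_HN_H>(T-1)/4\ge T/8,\tag{18}$$
or $pN>T/8$ in the sampled-loss model. The dimension required by Proposition 3 is polynomial in $N$ and $1/\mu$ in every case.

**(a)** Use instance I with $\kappa=64K\sqrt\mu$ and $\tau=s$. For small $\mu$, the range of $r$ in (4) is nonempty. Every point with $b_{T-1}<\tau$ is exposed and steep. If $\mu=\epsilon$, it violates (2), because $\delta/2>\epsilon$. If $\mu=\gamma^2$, it violates (3), because $\kappa/(32K)=2\gamma$. By (5) and (18),
$$\mu^2N_g+\frac{\mu^2}{r^2}N_H\ge\frac{c}{r\mu}.$$
This is the claim for $r\in[64K^3\sqrt\mu,1/30]$. Every $r\in[\sqrt\mu,1]$ is within a constant factor of this interval, so the claim extends after decreasing $c$.

**(b)** Use instance II with $\kappa=64K\gamma$ and $r=Ks$. Every exposed point violates (3). Choose $\tau=\min\{s,c/\sqrt{N_g+1}\}$, so that $p_gN_g\le1/8\le T/16$. Then (18) gives $p_HN_H\ge T/16$. Since $T=\Theta(\gamma^{-3})$ and $p_H=O(\gamma^2)$, we get $N_H\ge c\gamma^{-5}$.

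**(c)** Use instance III with $\kappa=64K\sqrt\mu$ and $\tau=s$. The function $P=b_1$ obeys the bounds in Proposition 1(1). Every point with $b_1<\tau$ is exposed and steep, with $A=\{b_1\}$ and $G=1$. As in (a), such a point is not an SOSP. Then (18) gives $\delta^2N_g>1/4$.

**(d)** Use (11) with the parameters of (a) and $r=1/30$. Here $T=\Theta(1/\mu)$ and $p=O(\mu^2)$, so $N\ge c\mu^{-3}$. $\blacksquare$

### 7.5 Proof of Theorem 2

We first analyze the algorithm without the abort rule.

**Gradient error.** Let $\xi_t=g_t-\nabla f(x_t)$. Condition on the sequence of step types, which determines all step sizes and refresh times. The estimate $D(x,y,B)$ is conditionally unbiased, with variance at most $2\|y-x\|^2/B$. An update without a refresh therefore adds a martingale increment to $\xi_t$, of variance at most $8\eta\sigma^4/r$.

The step sizes of these updates sum to at most $r$ between refreshes. The mean squared error is at most $\sigma^4$ initially and after an ordinary refresh. It is at most $9\sigma^4$ after a modified refresh. In both versions,
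$$\mathbb E\|\xi_t\|^2\le17\sigma^4.\tag{19}$$

**Descent.** Define the nonnegative quantities
$$\mathcal G(x)=\max_{y\in\mathcal C}\nabla f(x)^\top(x-y),$$
$$\mathcal H(x)=\max\big\{-(y-x)^\top\nabla^2f(x)(y-x):\ y\in\mathcal C,\ \nabla f(x)^\top(y-x)\le0\big\}.$$
A first-order step satisfies
$$f(x_{t+1})\le f(x_t)-\sigma^2\mathcal G(x_t)+4\sigma^2\|\xi_t\|+2\sigma^4.$$

For a second-order step, let $\bar q_t$ be $q_t$ with exact derivatives in place of $g_t$ and $H_t$. Then $\min_{\mathcal C}\bar q_t\le-\sigma^2\mathcal H(x_t)/2$, and on $\mathcal C$,
$$|q_t-\bar q_t|\le\Delta_t:=2\sigma\|\xi_t\|+2\sigma^2\|H_t-\nabla^2f(x_t)\|.$$
The Lipschitz continuity of the Hessian and the choice of $u$ give
$$f(x_{t+1})\le f(x_t)+\bar q_t(u)+\tfrac43\sigma^3\le f(x_t)-\tfrac12\rho\sigma^2\mathcal H(x_t)+2\Delta_t+\tfrac43\sigma^3.$$

The type of step $t$ is independent of $(x_t,g_t)$, and $\mathbb E\|H_t-\nabla^2f(x_t)\|\le\sigma$. Averaging over the two types and using (19),
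$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\tfrac12\sigma^2\,\mathbb E\mathcal G(x_t)-\tfrac12\rho\sigma^3\,\mathbb E\mathcal H(x_t)+C\sigma^4.$$
Sum over $t$ and use $I\ge\sigma^{-4}$. The output $\hat x$ satisfies $\mathbb E\mathcal G(\hat x)\le C\sigma^2$ and $\mathbb E\mathcal H(\hat x)\le C\sigma/\rho$.

For $\sigma=c\sqrt{\mu_\rho}$ with small $c$, each of the events $\mathcal G(\hat x)>\epsilon$ and $\mathcal H(\hat x)>\gamma$ has probability at most $1/10$. The abort rule also applies with probability at most $1/10$. So the algorithm succeeds with probability at least $7/10$.

**Query counts.** With the abort rule, the step sizes sum to at most $11\sigma^2I=O(\sigma^{-2})$. Hence there are $O(\sigma^{-2}/r)$ refreshes, and $N_g=O(\sigma^{-6}/r)$.

The updates use $O(I+r\sigma^{-6})$ Hessians, and the second-order steps use $O(\sigma^{-5})$. Since $r\ge\sigma$, we get $N_H=O(r\sigma^{-6})$.

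In the modified version, only $g_1$ uses gradient queries. The refreshes use $O(\sigma^{-6})$ further Hessians. $\blacksquare$

### 7.6 Proof of Corollary 1

With unlimited computation we may take $\rho=1$. The total follows from Theorem 1(a), Theorem 1(d) and Theorem 2, with $r=1$.

Now let $\mu=\gamma^2$. The first row of the table is Theorem 1(b). The last row follows from Theorem 1(c) and the modified algorithm.

For the middle row, apply Theorem 2 with $r$ a small constant multiple of $N_H\gamma^6$. This gives $N_g=O(\gamma^{-12}/N_H)$. Conversely, let $c_1$ be the constant in Theorem 1(a), and take $r=2N_H\gamma^6/c_1$. Then $rN_g\ge c_1\gamma^{-6}/2$, so $N_g\ge c_1^2\gamma^{-12}/(4N_H)$. Both choices of $r$ lie in $[\gamma,1]$ in the stated range of $N_H$. $\blacksquare$

## References

1. A. Mokhtari, A. Ozdaglar, A. Jadbabaie. Escaping saddle points in constrained optimization. arXiv:1809.02162.
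2. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. arXiv:2006.13476.
3. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path integrated differential estimator. arXiv:1807.01695.
4. Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, Z. Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832.
5. D. Adil, B. Bullins, A. Sidford, C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786.
6. W. Wu et al. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208.
7. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606.
8. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.
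9. H. Whitney. A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1935.
10. M. Nouiehed, J. Lee, M. Razaviyayn. Convergence to second-order stationarity for constrained non-convex optimization. arXiv:1810.02024.
11. A. Kontogiannis, I. Panageas, V. Pollatos. The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285.
12. H. Hamaguchi, N. Marumo, A. Takeda. The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206.
13. H. Hassani, A. Karbasi, A. Mokhtari, Z. Shen. Stochastic conditional gradient++: (non)convex minimization and continuous submodular maximization. *SIAM Journal on Optimization*, 2020.
14. G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 1963.
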